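# WORST-CASE RESULTS FOR THE CUTTING PLANE BOUND IN NETWORK DESIGN WITH LOW-CONNECTIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Grötschel, Monma and Stoer bound the cost of a survivable network by a linear program with partition, node partition and lifted 2-cover inequalities. We study the worst case of this bound when all nodes have type 1 or 2. For node survivability, the optimum can exceed the bound by a factor arbitrarily close to 8/5. For edge survivability, the same factor holds against the partition inequalities and the directed formulation, provided that lifted 2-cover inequalities are left out. On complete graphs with costs 1 and 2, the worst-case ratio is exactly 4/3 for both problems. There the partition inequalities alone achieve 4/3, and the other classes do not improve it, even after linearly many rounds of Chvátal–Gomory cuts.

---

The cutting plane algorithm of Grötschel, Monma and Stoer (1992), cited below as GMS, designs a cheapest network that connects all offices and protects the special ones against a single failure. On their eight test problems, the cutting plane phase ended within 1% of the optimum. After preprocessing, these problems contain only ordinary offices (type 1) and special offices (type 2). We ask how good the bound could be made on such instances if the separation heuristics were replaced by exact routines, or if further inequalities were added.

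The ratio between the optimum and the bound is at most 2, already for the cut and node cut inequalities (Jain 2001; Fleischer, Jain and Williamson 2006). The largest earlier lower bound that we know of is 3/2. It comes from the tree augmentation instances of Cheriyan et al. (2008), and it carries over to the partition relaxation for node connectivity studied by Grout, Cheriyan and Laekhanukit (2023). In those instances all nodes have type 2. For mixed types, Magnanti and Raghavan (2005) gave a stronger, directed formulation, and Didi Biha, Kerivin and Mahjoub (2008) gave conditions under which partition inequalities suffice on series-parallel graphs.

We show that mixing the types raises the lower bound to 8/5. A node of type 1 helps to protect other nodes only if it has degree at least 2. In the relaxation, many such nodes can have degree barely above 1, because one spare edge can be moved to whichever failure is being examined.

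For costs 1 and 2 we prove matching upper and lower bounds of 4/3. For comparison, the subtour relaxation of the traveling salesman problem with these costs has been conjectured to have ratio 10/9 (see Qian et al. 2015).

Section 1 defines the relaxations. Section 2 contains the 8/5 examples and a consequence for branch and cut. Sections 3 and 4 give the lower and upper bounds for costs 1 and 2, and Section 5 states what remains open.

## 1. NOTATION AND DEFINITION OF THE RELAXATIONS

We are given a graph $G=(V,E)$ with $n$ nodes, possibly with parallel edges, and costs $c\ge 0$. Every node has type 1 or 2. The set $R$ of nodes of type 2 has at least two elements. A *network* is a set $F\subseteq E$, which we identify with its incidence vector and with the graph $(V,F)$.

A network is feasible for **2ECON** if it is connected and no bridge separates two nodes of $R$. It *survives* a node $z$ if $R\setminus\{z\}$ lies in one component of $F-z$. It is feasible for **2NCON** if it is feasible for 2ECON and survives every node. The least cost of a feasible network is denoted by OPT.

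For disjoint node sets $W_1,\dots,W_p$, let $\delta(W_1,\dots,W_p)$ be the set of edges that join two different ones. Besides $0\le x\le1$, GMS use three classes of valid inequalities.

The *partition inequality* for a partition $W_1,\dots,W_p$ of $V$ is

$$x(\delta(W_1,\dots,W_p))\ \ge\ \begin{cases}p&\text{if at least two sets meet }R,\\ p-1&\text{otherwise.}\end{cases}\tag{1}$$

Let $W_1,\dots,W_p$ partition $V\setminus\{z\}$, with at least two sets meeting $R$, and let $W'$ be the union of the sets that miss $R$. The *node partition inequality*, valid for 2NCON, is

$$x(\delta(W_1,\dots,W_p))+x(\delta(\{z\},W'))\ \ge\ p-1.\tag{2}$$

For $p=2$, these are the cut and node cut inequalities.

Let $H_0,\dots,H_p$ partition $V$, with $p\ge3$. Let $T$ be an odd set of at least three edges leaving $H_0$. Suppose that each $H_i$ with $i\ge1$ is incident with at most two edges of $T$, and meets $R$ if it is incident with any. The *lifted 2-cover inequality*, valid for 2ECON, is

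$$x(\delta(H_0,\dots,H_p))-x(T)\ \ge\ p-\lfloor |T|/2\rfloor.\tag{3}$$

We write $L_E$ for the set of $x\in[0,1]^E$ satisfying (1) and (3), and $L_N$ for the subset that also satisfies (2). No separation routine for these classes can give a better bound than the minimum over $L_E$ or $L_N$, respectively.

The *directed relaxation* $D$ is the model of Magnanti and Raghavan for these types. Fix a root $o\in R$. A point $x\in[0,1]^E$ lies in $D$ if each $x_e$ can be split into capacities for the two directions of $e$ so that, separately, a unit flow exists from $o$ to every other node and from every other node of $R$ to $o$.

Finally, let

$$Q:=\bigcap_{z\in V}\operatorname{conv}\{F: F\text{ is feasible for 2ECON and survives }z\}.$$

Thus $Q$ satisfies every inequality that can be justified by all single edge failures together with the failure of one specified node.

**Lemma 1.**

a. *Every connected network that survives $z$ satisfies the inequalities (2) for $z$. In particular, $Q\subseteq L_N$.*

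b. *Every point of $D$ satisfies (1).*

c. *A point $x\le\frac12$ that satisfies (1) also satisfies (3).*

**Proof.** a. Shrink the sets $W_i$ in $F-z$. If the result has $j$ components, it has at least $p-j$ edges. One component contains all sets that meet $R$. Each of the other $j-1$ components lies in $W'$ and has an edge to $z$. This proves (2). Inequalities (1) and (3) hold on $Q$ because they are valid for 2ECON.

b. Capacity at least 1 enters every set $W_i$ that does not contain $o$. The same holds for the set containing $o$ if another set meets $R$. Add these inequalities.

c. At least two sets $H_i$ meet $R$, so (1) shows that the left-hand side of (3) is at least $p+1-|T|/2$. ∎

## 2. EXAMPLES WITH RATIO 8/5

The building block is the familiar half-integral triangle on the leaves of a three-edge star, which has ratio 4/3 for tree augmentation (see Cheriyan, Jordán and Ravi 1999). We take many copies and route two sides of each triangle through shared nodes of type 1.

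### 2.1. Node Survivability

Let $d\ge4$. The graph $G_d$ has nodes $u_i,v_i,w_i,a_i,b_i$ of type 2 for $i=1,\dots,d$. We call these five nodes *branch* $i$. It also has $d-1$ nodes of type 1, called *relays*. The edges are as follows.

- Cost 0: a complete graph on $u_1,\dots,u_d$ and, in each branch, the triangle $u_iv_iw_i$, two parallel edges $v_ia_i$, and two parallel edges $w_ib_i$.
- Cost 1: the edges $a_ib_i$.
- Cost 2: an edge from every relay to every $a_i$ and every $b_i$.

Define $y$ to be $1$, $\frac12$ and $\frac1{2(d-1)}$ on the edges of cost 0, 1 and 2, respectively. Then $c^Ty=5d/2$.

**Theorem 1.** *For 2NCON on $G_d$ we have $\mathrm{OPT}\ge4d-2$ and $y\in Q\subseteq L_N$. Hence the worst-case ratio of $L_N$, and even of $Q$, is at least $8/5$.*

**Proof.** Let $F$ be feasible. Call an edge of $F$ *live* if it is incident with a relay of degree at least 2 in $F$. Every relay has some degree $j\ge1$, and $2j\ge2+j$ when $j\ge2$. So the edges at the relays cost at least $2(d-1)$ plus the number of live edges.

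Since $F$ survives $u_i$, there is a live edge at $a_i$ or at $b_i$. If $a_ib_i\notin F$, there are live edges at both, because $F$ survives $v_i$ and $w_i$. Each branch therefore contributes at least 2 more, and $c(F)\ge2(d-1)+2d$.

Now fix a node $z$. Let $i$ be the branch containing $z$, or any branch if $z$ is a relay. By symmetry we may assume $z\ne w_i$. We construct a random network that contains all edges of cost 0.

Assign the branches other than $i$ to the $d-1$ relays by a uniformly random bijection. Assign branch $i$ to a uniformly random relay. Each branch $j$ then tosses a fair coin. On heads, join $a_j$ to the assigned relay. On tails, join $b_j$ to it and also take $a_jb_j$. The expected incidence vector is $y$.

Every relay is attached, and the edges of cost 0 form a 2-edge-connected graph on $R$. So the network is feasible for 2ECON.

Deleting $z$ disconnects the graph of cost 0 on $R$ only if $z=v_i$ or $z=u_i$. The piece cut off is $\{a_i\}$ or $\{v_i,w_i,a_i,b_i\}$, respectively. In both cases $a_i$ reaches its assigned relay, directly or through $b_i$, and that relay is joined to another branch. Hence the network survives $z$, and $y\in Q$. ∎

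The ratio exceeds 3/2 for $d\ge9$. Parallel edges can be avoided by subdividing one edge of each pair with a node of type 2.

### 2.2. Edge Survivability

Obtain $G'_d$ from $G_d$ by replacing the part of cost 0 with a tree. The tree has a root $o$ and edges $ov_i$, $v_ia_i$, $v_ib_i$ for each $i$, and all its nodes have type 2. The edges of positive cost and the definition of $y$ are unchanged.

**Theorem 2.** *For 2ECON on $G'_d$ we have $\mathrm{OPT}\ge4d-2$ and $y\in D$. Hence the directed relaxation and the relaxation given by (1) both have worst-case ratio at least $8/5$.*

**Proof.** The bound on OPT follows as before, with the failures of $ov_i$, $v_ia_i$, $v_ib_i$ in place of those of $u_i$, $v_i$, $w_i$.

Put $\eta=1/d$ and split the capacities as follows.

- The arc $(o,v_i)$ gets $1-\eta$.
- The arcs $(v_i,a_i)$ and $(v_i,b_i)$ get $\frac34-\frac\eta2$.
- Each direction of $a_ib_i$ gets $\frac14$.
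- Each arc entering a relay gets the fraction $1-\eta$ of $y_e$, which equals $\frac1{2d}$.

The reverse arcs get the remainder. A relay receives a unit flow from $o$ by taking $\frac1{2d}$ through every $a_i$ and $b_i$.

Fix $i$, and spread flow evenly over the other $d-1$ branches and all relays. In this way $o$ can send $\eta/2$ to each of $a_i$ and $b_i$. Likewise $a_i$ and $b_i$ can each send $(1-\eta)/2$ to $o$, since every other branch then carries $(1-\eta)/(d-1)=\eta$.

Represent these routes by direct arcs. In the resulting digraph on $\{o,v_i,a_i,b_i\}$, the capacity entering each node equals the capacity leaving it. Its underlying graph is a star with capacities 1 and a triangle with capacities $\frac12$ on the leaves, so every undirected cut has capacity at least 2. Every directed cut therefore has capacity at least 1, and the required flows exist. Lemma 1b gives (1). ∎

This point violates (3), so Theorem 2 makes no claim about $L_E$.

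### 2.3. Branch and Cut

Consider a tree that branches on edge variables. Let the bound at each tree node be the minimum of $c^Tx$ over $Q$, subject to the variables fixed there. This is at least the bound obtainable from (1)–(3).

Let $G_{d,N}$ consist of $N$ copies of $G_d$, with all $Nd$ nodes $u_i$ pairwise joined at cost 0. The proof of Theorem 1 gives $\mathrm{OPT}\ge(4d-2)N$ for 2NCON.

**Theorem 3.** *If every leaf of such a tree for $G_{d,N}$ has bound at least $(1+\varepsilon)\frac52dN$, then there are at least $2^{5\varepsilon N/(8d)}$ leaves.*

**Proof.** Number the relays of each copy. Divide its edges of cost 2 into two classes by the parity of the sum of the branch number and the relay number. Put the edges of cost 1 in the first class.

In either class, every relay meets at least two branches, and every $a_i$ and $b_i$ meets a relay. Choosing one class per copy and adding all edges of cost 0 therefore gives $2^N$ feasible networks.

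Take a leaf whose fixings agree with one of these networks, $F$. Suppose that it fixes edges of positive cost in exactly $j$ copies. Then it agrees with at most $2^{N-j}$ of the networks.

Use $F$ in these $j$ copies, $y$ in the others, and 1 on all edges of cost 0. This point respects the fixings. It lies in $Q$, by applying the random construction of Theorem 1 in each of the other copies. Its cost is at most $\frac52dN+4d^2j$. Thus $j\ge5\varepsilon N/(8d)$, and the result follows. ∎

For fixed $d$ and $\varepsilon$, this is exponential in the number of nodes.

## 3. A LOWER BOUND FOR COSTS 1 AND 2

The next examples have metric costs, work for both problems, and withstand many more inequalities. By the *polytope* of a problem we mean the convex hull of its feasible networks.

Fix one of the two problems. Let $P_k$ be the intersection of the following sets:

1. $L_E$ or $L_N$, as appropriate, and $D$;
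2. the polytope of the problem in which the nodes of type 1 are optional, that is, have type 0;
3. for every $Z\subseteq R$ with $|Z|\le k$, the polytope of the problem in which all nodes of $R\setminus Z$ are lowered to type 1.

Item 2 supplies every valid inequality for the Steiner two-connected subgraph problem on $R$. Item 3 supplies every valid inequality that depends on the protection of at most $k$ nodes.

The Chvátal–Gomory closure of a rational polytope $P$ is obtained by adding $a^Tx\ge\lceil\min_P a^Tx\rceil$ for all integral $a$. We write $P^{(t)}$ for the result of $t$ rounds.

**Theorem 4.** *For every $\varepsilon>0$ there are a constant $\gamma>0$ and arbitrarily large complete graphs, with costs and types in $\{1,2\}$, such that for both 2ECON and 2NCON*

$$\mathrm{OPT}\ \ge\ \left(\tfrac43-\varepsilon\right)\min\{c^Tx: x\in P_k^{(t)}\}\qquad\text{whenever }k,t\le\gamma n.$$

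### 3.1. The Instances

Choose integers $q\ge g\ge8$, and put $d=gq$ and $m=d-q$. The node set consists of a core $C$ of $q$ nodes, a set $A$ of $d$ nodes, and a set $B$ of $m$ relays. Thus $n=2gq$. Let $R=C\cup A$.

Edges inside $C$ and edges between $C$ and $A$ cost 1. All other edges cost 2. Define

$$y_e=\begin{cases}2/(q-1)&\text{inside }C,\\ 1/q&\text{between }C\text{ and }A,\\ 1/m&\text{between }A\text{ and }B,\\ 0&\text{otherwise.}\end{cases}$$

Then $y\le\frac12$ and $c^Ty=(3g+1)q$.

**Lemma 2.** *For both problems, $\mathrm{OPT}\ge(4g-2)q$.*

**Proof.** Let $F$ be feasible for 2ECON, and let $X$ be a component of $F-C$. Its inner edges cost at least $2(|X|-1)$. If $X$ meets $A$, it has at least two edges to $C$. Otherwise it has an edge of cost 2 to $C$. So $X$ accounts for cost at least $2|X|$, and $c(F)\ge2(d+m)$. ∎

**Lemma 3.** *For both problems, $y\in P_q$.*

**Proof.** It suffices to treat 2NCON. Take a uniformly random Hamiltonian cycle on $C$. Join each node of $A$ to one core node, uniformly at random subject to each core node receiving $g$ of them. We complete this network in two ways.

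First, join all of $A$ to one uniformly random relay. This relay and $R$ then span a 2-connected graph, and the expected incidence vector is $y$. This proves item 2.

Second, choose a set $A'\subseteq A$ of $q$ nodes, which may depend on the choices made so far. Give each $v\in A'$ a partner in $A\setminus A'$ that is attached to a different core node. This is possible because $m>g$. Match $A\setminus A'$ to $B$ uniformly at random, and join each $v\in A'$ to the relay of its partner.

The expected incidence vector is again $y$, and the network is connected. Each $v\in A'$ lies on a path outside the cycle that joins two different core nodes. Hence $C\cup A'$ lies in one 2-connected block.

Choosing $A'\supseteq Z\cap A$ proves item 3. If $z\in C$, let $A'$ contain the $g$ nodes attached to $z$. The network then survives $z$. It always survives every $z\notin C$. By Lemma 1a, $y$ satisfies (2).

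To show $y\in D$, take the root in $C$ and split the core edges equally. Every directed cut of the core then has capacity at least 1. So one unit of flow, distributed arbitrarily over $C$, can be routed to or from the root.

Put $\eta=1/g$. On the other edges, give the fraction $1-\eta$ to the directions from $C$ to $A$ and from $A$ to $B$. All flows below are spread evenly over $C$, and those for nodes of $A$ also over $B$.

- A relay receives $(1-\eta)/m=1/d$ through each node of $A$.
- A node $v\in A$ receives $1-\eta$ directly from $C$ and $\eta$ through the relays. Each other node of $A$ carries $\eta/(d-1)\le1-\eta$.
- A node $v\in A$ sends $\eta$ directly to $C$ and $1-\eta$ through the relays. Each other node of $A$ carries $(1-\eta)/(d-1)\le\eta$ back to $C$.

Thus $y\in D$. Lemma 1b and 1c give (1) and (3). ∎

### 3.2. Chvátal–Gomory Cuts

We use a scaling argument of the kind employed by Singh and Talwar (2010). A slight increase of $y$ absorbs the rounding of a large right-hand side. Small right-hand sides are handled by the next lemma. Put

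$$\kappa=\frac q{8g},\qquad\lambda=\frac g{g-1}.$$

**Lemma 4.** *If $a\ge0$ is integral and $a^Ty<\kappa$, then some network $F$ feasible for 2NCON has $a(F)\le\lambda a^Ty$.*

**Proof.** Call a node *heavy* if the sum of $a_ey_e$ over its edges is at least $\frac14$, and *light* otherwise. Fewer than $8\kappa=q/g$ nodes are heavy. So the light nodes make up more than the fraction $1/\lambda\ge7/8$ of each of $C$, $A$ and $B$.

Consider the edges with $a_e>0$. A light core node has fewer than $(q-1)/8$ of them inside $C$. A light node of $A$ has fewer than $q/4$ of them to $C$. A light relay has fewer than $m/4$ of them to $A$.

By Dirac's theorem, the light core nodes have a Hamiltonian cycle with $a_e=0$ throughout. Using further edges with $a_e=0$, join each light node of $A$ to two light core nodes, and each light relay to two light nodes of $A$. This gives a 2-connected graph on all light nodes.

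Now attach the heavy nodes by edges of least $a$-value:

- a core node to two light core nodes;
- a node of $A$ to one light core node and one light relay;
- a relay to one light node of $A$.

The network is feasible. By averaging, each choice has $a$-value at most $\lambda\sum a_ey_e$, where the sum runs over the edges available for that choice. These edge sets are disjoint, which proves the lemma. ∎

**Proof of Theorem 4.** Call $P\subseteq[0,1]^E$ *monotone* if it is closed under increasing coordinates up to 1. The polytope $P_q$ is monotone.

For monotone $P$, the minimum of $a^Tx$ is attained with $x_e=1$ wherever $a_e<0$. The cut for $a$ therefore follows from the cut for its positive part and from $x\le1$. So only vectors $a\ge0$ matter, and the closure is again monotone.

For integers $0\le s\le\kappa/g$, put $y^s=\lambda(1+1/\kappa)^sy$. Since $\lambda e^{1/g}<2$, these points lie in the unit cube. We claim that $y^s\in P_q^{(s)}$. For $s=0$ this follows from Lemma 3 and monotonicity.

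For the step to $s+1$, let $a\ge0$ be integral and let $\beta$ be the minimum of $a^Tx$ over $P_q^{(s)}$. If $a^Ty\ge\kappa$, then

$$a^Ty^{s+1}\ge a^Ty^s+1\ge\lceil\beta\rceil.$$

Otherwise the network $F$ of Lemma 4, which lies in every closure, gives

$$\lceil\beta\rceil\le a(F)\le\lambda a^Ty\le a^Ty^{s+1}.$$

This proves the claim.

Set $\gamma=1/(16g^3)$, so that $\gamma n=\kappa/g\le q$. By Lemma 2, the ratio in the theorem is at least

$$\frac{4g-2}{(3g+1)\,\lambda\, e^{1/g}},$$

which tends to $4/3$ as $g$ grows. Fix $g$ large enough, and let $q\ge g$ be arbitrary. ∎

## 4. THE MATCHING UPPER BOUND

In most of the test problems of GMS, the optimal network was one cycle with trees attached. For costs 1 and 2, a network of this shape is always within 4/3 of the partition bound.

**Theorem 5.** *Let $G$ be a complete graph on $n\ge3$ nodes, with costs and types in $\{1,2\}$. If $y\ge0$ satisfies (1), then there is a network of cost at most $\frac43c^Ty$ that consists of a cycle through $R$ and trees attaching all remaining nodes to it.*

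Let $\Gamma$ be the graph on $V$ formed by the edges of cost 1. As is usual for these costs (see Papadimitriou and Yannakakis 1993), we build the cycle from paths of $\Gamma$.

### 4.1. Covering the Nodes of Type 2 by Paths

A *cover* is a family of node-disjoint paths of $\Gamma$ that together contain $R$. A path is *short* if it has at most two nodes, and *long* otherwise. The next lemma is related to the path-factor theorem of Kaneko (2003). We need a version with optional nodes and prove it directly.

**Lemma 5.** *Let $\sigma$ be the least number of short paths in a cover. There is a set $S\subseteq V$ such that at least $|S|+\sigma$ components of $\Gamma-S$ meet $R$ and are different from $V$.*

**Proof.** Take a cover with $\sigma$ short paths. By splitting, trimming and discarding paths, we may assume that every path meets $R$ and has at most five nodes, and that paths with four or five nodes have both ends in $R$.

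The *middle* nodes of a long path are its central node or, for four nodes, its two central nodes. All other covered nodes are *outer*. A *link* is a path of $\Gamma$, possibly one edge, whose ends are covered and whose inner nodes are not.

A *chain* is a sequence of distinct paths $J_0,\dots,J_\ell$ of the cover, with $\ell\ge0$ and $J_0$ short, together with a link from an outer node $s_{j-1}$ of $J_{j-1}$ to a middle node $v_j$ of $J_j$ for each $j\ge1$. We say that $J_\ell$ is *reached*. If two links share an inner node, the paths between them can be skipped. So a shortest chain to a given path has internally disjoint links.

Given a chain with internally disjoint links and an outer node $s_\ell$ of $J_\ell$, we can *shift* the cover. Let $X_0=J_0$. For $j\ge1$, let $X_j$ be the component of $J_j-v_j$ that contains $s_j$. Each $X_j$ has at most two nodes, so $s_j$ is an end of it. Join $X_{j-1}$ by its link to $J_j-X_j$, for every $j\ge1$. These new paths are long. The new cover still has $\sigma$ short paths, and $X_\ell$ is one of them.

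We derive three properties from the minimality of $\sigma$.

*a. No outer node of a reached path is linked to an outer node of another path.*

Take a counterexample with a shortest chain. Let its additional link go from $s_\ell$ to a node $w$ of a path $J$. Then $J$ is not in the chain, since otherwise reversing this link would give a shorter counterexample. All links, including the additional one, are internally disjoint by the skipping argument.

Shift the cover. If $w$ is an end of $J$, join $X_\ell$ to $J$. Otherwise we may write $J=p_1\dots p_5$ with $w=p_2$. Join $X_\ell$ to $p_2p_1$ and keep $p_3p_4p_5$. In both cases the number of short paths decreases, a contradiction.

*b. Both ends of a reached path with three nodes lie in $R$.*

Otherwise, shift along a shortest chain so that $X_\ell$ is an end outside $R$, and discard it.

*c. The ends of a reached path $p_1p_2p_3p_4$ are not linked.*

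Take a shortest chain, entering at $p_2$, say. By property a, a link from $p_4$ to $p_1$ shares no inner node with the links of the chain. We could then shift with $X_\ell=\{p_1\}$ and append $p_1$ to $p_4$ by that link, which would remove a short path.

Now let $S$ be the set of middle nodes of all reached paths. Consider an outer node $s$ of a reached path $J$. A node of another path that is linked to $s$ is a middle node, by property a. That path is then reached, so the node lies in $S$. Hence a component of $\Gamma-S$ that contains an outer node of $J$ contains no covered node outside $J$.

Each short path thus yields a component meeting $R$ and adds nothing to $S$. Each reached path with three or five nodes yields at least one such component and adds one node to $S$. Each reached path with four nodes yields two such components and adds two nodes. This gives at least $|S|+\sigma$ components.

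If one of these components were $V$, then $\Gamma$ would be connected and the cover would be a single short path. Since $|R|\ge2$ and $n\ge3$, this path could be extended to three nodes, contradicting the choice of $\sigma$. ∎

### 4.2. Comparison With the Partition Bound

**Proof of Theorem 5.** Let $\rho$ be the number of components of $\Gamma$ that miss $R$. We first show that

$$c^Ty\ge n+\rho\qquad\text{and}\qquad c^Ty\ge n+\sigma.\tag{4}$$

The partition into single nodes gives $y(E)\ge n$. The partition into components of $\Gamma$ shows that the edges of cost 2 carry at least $\rho$. Adding these gives the first inequality.

For the second, we may assume $\sigma\ge1$. For $W\subsetneq V$, let $E_W$ be the set of edges with at least one end in $W$. Apply (1) to $V\setminus W$ and the single nodes of $W$. This gives $y(E_W)\ge|W|$, and $y(E_W)\ge|W|+1$ if $W$ meets $R$.

Take $S$ and components $W_1,\dots,W_j$ from Lemma 5, with $j\ge|S|+\sigma$. Let $W_0$ be the rest of $V\setminus S$. An edge lies in at most two of the sets $E_{W_i}$. If it lies in two, it joins different components of $\Gamma-S$ and costs 2. Therefore

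$$c^Ty\ \ge\ \sum_{i=0}^jy(E_{W_i})\ \ge\ n-|S|+j\ \ge\ n+\sigma.$$

Now take a cover with $\sigma$ short paths in which every path meets $R$, and let $\pi$ be its number of paths. It covers at most $n-\rho$ nodes, so

$$3\pi\le n-\rho+2\sigma.$$

Suppose that it covers at least three nodes. Close the paths into one cycle with $\pi$ further edges. Attach all remaining nodes by trees, using one edge of cost 2 for each component of $\Gamma$ that misses the cycle, and edges of cost 1 otherwise. The network has $n$ edges and costs at most $n+\pi+\rho$.

If only two nodes are covered, we first add a third. If either has an uncovered neighbor in $\Gamma$, extend its path. Otherwise add a one-node path in a component that misses $R$. This adds one path and removes one component to be attached. In both cases the bound $n+\pi+\rho$ is preserved.

By (4), the cost is at most

$$n+\rho+\frac{n-\rho+2\sigma}{3}=\frac23(n+\rho)+\frac23(n+\sigma)\le\frac43c^Ty.\qquad∎$$

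**Corollary.** *On complete graphs with at least three nodes and with costs and types in $\{1,2\}$, the supremum of the ratio between OPT and the bound is exactly $4/3$, for both 2ECON and 2NCON. This holds for the partition inequalities alone, for $D$, for $L_E$ or $L_N$ as appropriate, and for $P_k^{(t)}$ with any fixed $k$ and $t$.*

**Proof.** All these relaxations satisfy (1), and the network of Theorem 5 is feasible for both problems. Theorem 4 gives the lower bound. ∎

## 5. CONCLUDING REMARKS

For arbitrary nonnegative costs we have not determined the exact ratio. It lies between 8/5 and 2 for $L_N$, and between 4/3 and 2 for $L_E$.

Theorem 4 does not exclude all improvement, and its proof points to inequalities that are missing. Let $W_0,\dots,W_p$ partition $V$, with $W_0$ meeting $R$. Let $W^*$ be the union of the other sets that meet $R$. After shrinking the sets, the argument of Lemma 2 shows that

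$$2x(\delta(W_0,\dots,W_p))-x(\delta(W_0,W^*))\ \ge\ 2p$$

is valid for 2ECON. On the instances of Section 3, one such inequality raises the bound from at most $(3g+1)q$ to at least $(4g-2)q$. We do not know whether this class brings the worst-case ratio for costs 1 and 2 below 4/3.
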